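# The Shevitz–Paden Test and Integrable Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, the Filippov systems that can pass the Shevitz–Paden form of the LaSalle–Yoshizawa test with a bounded state gradient are characterized. A time-invariant system admits such a Lyapunov function if and only if stability and convergence persist under disturbances with small integral. The function can then be chosen smooth. Nonautonomous and quantitative versions are also established. In contrast, a piecewise affine system is exhibited that has a convex Lyapunov function nonincreasing along every solution, yet is destabilized by disturbances with arbitrarily small integral.

## I. Introduction

Fischer, Kamalapurkar, and Dixon [1] extend the LaSalle–Yoshizawa Theorem to discontinuous systems in two forms. The first assumes $\dot V\le -W$ almost everywhere along a Filippov solution. The second assumes the same bound pointwise for the set-valued derivative of Shevitz and Paden [2]. They remark that the second hypothesis may be out of reach when the first is available. Less conservative pointwise tests are known, and have been compared with it for a fixed candidate $V$ [3], [4]. This note asks a question about the system itself. If $V$ may be chosen freely, when can the second hypothesis be met, and what does it prove that the first does not?

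For candidates with bounded state gradient, the answer is robustness to integrable disturbances. Theorem 1 relates the test to a trajectory estimate, with the same $W$ and an arbitrarily small loss in the constants. Theorem 2 is a converse LaSalle–Yoshizawa theorem which, for time-invariant systems, assumes no rate or uniformity of convergence. Theorem 3 shows that the tests in [3], [4] apply to strictly more systems and do not guarantee this robustness.

The closest earlier result is Vrkoč's characterization of integral stability by uniformly Lipschitz Lyapunov functions, for right-hand sides continuous in the state [6] (see also [7]). Lipschitz Lyapunov functions are related to chains with small total jump in [8], [9], for homeomorphisms and Lipschitz flows. Storage functions of locally Lipschitz systems are smoothed with a small loss of gain in [10]. The converse and smoothing theorems in [11]–[14] allow discontinuous dynamics but do not prescribe a bound on the gradient. Here, discontinuous dynamics, semi-definite dissipation, and a prescribed gradient bound are treated together. Theorem 3 shows that, in this setting, Lipschitz continuity and decrease along solutions no longer imply integral stability.

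## II. Preliminaries

The system under study is
$$\dot x=f(x,t),\qquad x\in\mathcal D,\quad t\ge0, \tag{1}$$
where $\mathcal D\subset\mathbb R^n$ is open and contains the origin. Its Filippov solutions [15] are the locally absolutely continuous solutions of $\dot x\in F(x,t)$, where
$$F(x,t)\triangleq\bigcap_{\delta>0}\ \bigcap_{E\text{ null}}\overline{co}\,f\big(B(x,\delta)\setminus E,t\big).$$

Throughout, $F$ is assumed to be upper semi-continuous in $(x,t)$, to have nonempty compact convex values, and to be locally bounded uniformly in $t$. This holds for every time-invariant $f$ that is measurable and essentially locally bounded, and it guarantees local solutions [15]. The lemmas and Theorems 1 and 2 use no other property of $F$.

The symbol $B_r$ denotes an open ball about the origin with closure in $\mathcal D$, and $M$ bounds $F$ on the ball in use. The functions $W_1,W_2$ are continuous and positive definite on $\bar B_r$, and $W$ is continuous and nonnegative with $W(0)=0$. Regularity, smoothness, and conditions on derivatives are required only for $t>0$.

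**Definition 1. (Set-Valued Derivatives)** Let $V(x,t)$ be locally Lipschitz, with Clarke gradient $\partial V$ whose elements are written $\xi=(\xi_x,\xi_t)$. It is *regular* [16] if its right derivative in each direction $\zeta$ exists and equals $\max_{\xi\in\partial V}\xi^T\zeta$. The derivatives of Shevitz–Paden [2] and Bacciotti–Ceragioli [3] are, respectively,
$$\dot{\tilde V}\triangleq\bigcap_{\xi\in\partial V}\{\xi^T(v,1)\mid v\in F\},$$
$$\dot{\bar V}\triangleq\{c\mid \exists v\in F:\ \xi^T(v,1)=c\ \ \forall\xi\in\partial V\}.$$

The hypotheses to be compared are
$$W_1(x)\le V(x,t)\le W_2(x) \tag{2}$$
together with one of
$$\tfrac{d}{dt}V(x(t),t)\le -W(x(t))\quad\text{a.e., along every solution in }B_r, \tag{3}$$
$$\dot{\tilde V}(x,t)\le -W(x)\quad\forall x\in B_r,\ t>0. \tag{4}$$
A bound on a set applies to each of its elements, so (4) is vacuous wherever $\dot{\tilde V}$ is empty.

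**Lemma 1. (Chain Rule)** [2], [3] *If $V$ is locally Lipschitz and regular and $x(\cdot)$ is absolutely continuous, then for almost all $t$,*
$$\tfrac{d}{dt}V(x(t),t)=\xi^T(\dot x(t),1)\qquad\forall\xi\in\partial V(x(t),t).$$

Indeed, the right and left derivatives are the maximum and minimum of the right-hand side over $\xi$. Since $\dot{\bar V}\subset\dot{\tilde V}$, condition (4) implies $\dot{\bar V}\le-W$, which implies (3).

An *arc* is a locally absolutely continuous function into $\mathcal D$, defined on $[a,b]$ with $0\le a\le b$, or on $[a,\infty)$. Every arc $x$ solves the disturbed system $\dot x\in F(x,t)+d(t)$ for some $d$. The smallest such disturbance, $d_x(t)$, is $\dot x(t)$ minus its nearest point in $F(x(t),t)$. Define
$$N(x)\triangleq|x(a)|+\int|d_x(t)|\,dt,$$
where the integral is over the domain of $x$.

**Definition 2. (Integral Stability)** [6] The origin is *integrally stable* if for every $\epsilon>0$ there is $\delta>0$ such that every arc with $N(x)\le\delta$ satisfies $|x(t)|<\epsilon$ throughout.

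**Definition 3. (Certificate)** Let $Z\subset\mathbb R^n$ be closed, with $0\in Z$. A *certificate for $Z$* is a locally Lipschitz, regular function $V$ on some $B_r\times[0,\infty)$ that is Lipschitz in $x$ uniformly in $t$ and satisfies (2) and (4), with $W>0$ on $\bar B_r\setminus Z$.

After shrinking $r$, the uniform Lipschitz requirement is automatic for time-invariant or periodic candidates.

## III. Main Result

Three auxiliary lemmas are used. The first shows that nothing is gained from the points where $\dot{\tilde V}$ is empty: (4) is equivalent to the min–max condition used in [5, Theorem 1].

**Lemma 2.** *A locally Lipschitz, regular $V$ satisfies (4) if and only if at every $(x,t)\in B_r\times(0,\infty)$ some $\xi\in\partial V(x,t)$ satisfies $\xi^T(v,1)\le-W(x)$ for all $v\in F(x,t)$. In that case, along every arc in $B_r$,*
$$\tfrac{d}{dt}V(x(t),t)\le -W(x(t))+|d_x(t)|\max_{\xi\in\partial V(x(t),t)}|\xi_x|\quad\text{a.e.} \tag{5}$$

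*Proof:* Sufficiency is immediate. For necessity, fix $(x,t)$. Each set in the intersection defining $\dot{\tilde V}$ is a compact interval, so $\dot{\tilde V}=\{c\mid\alpha\le c\le\beta\}$, where
$$\alpha=\max_{\xi\in\partial V}\min_{v\in F}\xi^T(v,1),\qquad\beta=\min_{\xi\in\partial V}\max_{v\in F}\xi^T(v,1).$$
The claim is $\beta\le-W(x)$. If $\alpha\le\beta$, this follows from (4). Otherwise, it suffices to show $\alpha\le-W(x)$.

Let $y$ be a solution with $y(t)=x$. By (3),
$$V(y(t+h),t+h)-V(x,t)\le-\int_t^{t+h}W(y(\tau))\,d\tau.$$
By upper semi-continuity and convexity, $(y(t+h)-x)/h$ converges to some $v_0\in F(x,t)$ along a sequence $h\downarrow0$. Since $V$ is locally Lipschitz and regular, division by $h$ gives $\max_\xi\xi^T(v_0,1)\le-W(x)$. Hence $\alpha\le-W(x)$.

Finally, (5) follows by using the distinguished $\xi$ in Lemma 1, since $\dot x-d_x\in F$. ∎

The next lemma concerns a least-cost function of the kind used in [6], [7] and, as the required supply, in [17]. Let $X$ be an open or closed ball and $I$ an interval with minimum $t_1$. On $X\times I$, let $G$ be upper semi-continuous with nonempty compact convex values bounded by $M$, and let $g$ be bounded and $C_g$-Lipschitz in $t$. Let $\ell,w\ge0$ be bounded and continuous on $X$. For an arc $\gamma:[a,b]\to X$ with $[a,b]\subset I$, define
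$$A(\gamma)\triangleq g(\gamma(a),a)+\int_a^b\big[\ell(\gamma)\operatorname{dist}(\dot\gamma,G(\gamma,\tau))-w(\gamma)\big]d\tau. \tag{6}$$
Let $u(x,t)$ be the infimum of $A(\gamma)$ over arcs that end at $x$ at time $t$.

**Lemma 3.** *The function $u$ is finite, $u\le g$, and the following hold.*

1. *The increment of $u$ along any arc is at most the integral in (6).*
2. *For $t>t_1$, $|u(x,t)-u(y,t)|\le\int_\Gamma\ell\,ds$ for every absolutely continuous path $\Gamma$ in $X$ from $x$ to $y$.*
3. *For $t>t_1$, $u$ is Lipschitz in $t$ with constant $\max\{C_g,\sup(M\ell+w)\}$.*

*Proof:* Finiteness follows from boundedness of $g$ and $w$. One-point arcs give $u\le g$, and concatenation gives 1).

For 2), take an arc $\gamma$ ending at $(x,t)$. It may be assumed to have positive duration, since a one-point arc can be replaced by a short constant arc with nearly the same cost. Keep $\gamma$ up to time $t-h$. During $[t-h,t]$, traverse the rest of $\gamma$ and then $\Gamma$. Since $\operatorname{dist}(p,G)\le|p|+M$, the new cost is at most $A(\gamma)+\int_\Gamma\ell\,ds+o(1)$ as $h\downarrow0$. Taking the infimum and using symmetry gives 2).

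For 3), a constant arc gives
$$u(x,t+h)\le u(x,t)+M\ell(x)h. \tag{7}$$
Now let $\gamma$ be defined on $[a,t+h]$ and end at $x$, and put $s=\max\{a,t\}$. Its cost up to time $s$ is at least $u(\gamma(s),t)-C_g(s-t)$. On the remainder, use $\operatorname{dist}(p,G)\ge|p|-M$ and 2) to obtain
$$A(\gamma)\ge u(x,t)-C_g(s-t)-\int_s^{t+h}(M\ell+w)(\gamma(\tau))\,d\tau. \tag{8}$$
Together, (7) and (8) give 3). ∎

The last lemma smooths a function without increasing its Lipschitz constants. Enlarging $F$ before mollifying is standard [12], [13]. The additional difficulty is that disturbances bounded in $L^1$ can concentrate, so limits of arcs may jump.

**Lemma 4.** *Let $Q=X\times[t_1,t_2]$, where $X\subset\mathcal D$ is a closed ball, and let $L>0$, $w\ge0$, and $C\ge LM+w$ be constants. Suppose $U:Q\to\mathbb R$ is $L$-Lipschitz in $x$ and $C$-Lipschitz in $t$, and that along every arc in $Q$,*
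$$\tfrac{d}{dt}U(x(t),t)\le-w+L|d_x(t)|\quad\text{a.e.} \tag{9}$$
*Then for every compact $S\subset\operatorname{int}Q$ and $\eta>0$, there is a $C^\infty$ function $\hat U$ near $S$ such that, on $S$ and for all $v\in F(x,t)$,*
$$|\hat U-U|\le\eta,\quad|\nabla_x\hat U|\le L,\quad|\partial_t\hat U|\le C,\quad\nabla\hat U^T(v,1)\le-w.$$

*Proof:* For $z\in Q$, let $F_\delta(z)$ be the convex hull of the union of $F(z')$ over $z'\in Q$ with $|z'-z|\le\delta$. This map is upper semi-continuous, compact valued, and bounded by $M$. Let $U_\delta$ be the function in Lemma 3 for $G=F_\delta$, $g=U$, and $\ell\equiv L$. Then $U_\delta\le U$, and $U_\delta$ is nondecreasing as $\delta\downarrow0$. For $t>t_1$, it has the Lipschitz constants $L$ and $C$. It is first shown that $U_\delta\to U$ there.

Fix $(x,t)$, let $\delta_k\downarrow0$, and choose arcs $\gamma_k:[a_k,t]\to X$ ending at $x$ with cost at most $U_{\delta_k}(x,t)+1/k$. Write $\dot\gamma_k=v_k+d_k$, where $v_k(s)$ is the nearest point to $\dot\gamma_k(s)$ in $F_{\delta_k}(\gamma_k(s),s)$. On $[t_1,a_k)$, extend $\gamma_k$ as a constant and set $v_k=d_k=0$. Then $\gamma_k=y_k+p_k$, where
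$$y_k(s)=\gamma_k(a_k)+\int_{t_1}^sv_k,\qquad p_k(s)=\int_{t_1}^sd_k.$$
The $y_k$ are $M$-Lipschitz. The $p_k$ have uniformly bounded variation, since the costs are bounded above and $L>0$.

By the Arzelà–Ascoli and Helly theorems, along a subsequence $a_k\to a$, $y_k\to y$ uniformly, and $p_k\to p$ pointwise. The function $\gamma=y+p$ has bounded variation, takes values in $X$, and ends at $x$. Let $\nu(s)$ be the variation of $p$ on $[a,s]$. Variation is lower semi-continuous under pointwise limits, $\gamma_k(a_k)\to y(a)$, and $|\gamma(a)-y(a)|$ is at most the variation of $p$ on $[t_1,a]$. Therefore,
$$\lim_kU_{\delta_k}(x,t)\ge U(\gamma(a),a)+L\nu(t)-w(t-a). \tag{10}$$

For almost every $s\in(a,t)$, upper semi-continuity and convexity give $\operatorname{dist}(v_k(s),F(\gamma(s),s))\to0$. Since $v_k\to\dot y$ weakly in $L^2$, Mazur's lemma gives $\dot y(s)\in F(\gamma(s),s)$ a.e. on $(a,t)$.

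Put $\phi(s)=U(\gamma(s),s)$, which has bounded variation. Since $\gamma$ is bounded and differentiable a.e., the closed sets
$$E_j=\{s\in[a,t]\mid|\gamma(s')-\gamma(s)|\le j|s'-s|\ \ \forall s'\in[a,t]\}$$
cover almost all of $[a,t]$. Linear interpolation extends $\gamma|_{E_j}$ to a Lipschitz arc in $X$. At almost every point of $E_j$, that arc has derivative $\dot\gamma$, and the derivative of $U$ along it is $\dot\phi$. Applying (9) to these arcs gives
$$\dot\phi\le-w+L|\dot p|\le-w+L\dot\nu\quad\text{a.e.}$$
The Lipschitz bounds on $U$ show that $\phi(s)-L\nu(s)-(LM+C)s$ is nonincreasing, so its increment is at most the integral of its derivative. Hence
$$\phi(t)-\phi(a)-L\nu(t)\le-w(t-a).$$
Thus, the right-hand side of (10) is at least $U(x,t)$. This proves pointwise convergence, which is uniform on $S$ by the common Lipschitz bounds.

Fix $\delta$ with $|U_\delta-U|\le\eta/2$ on $S$. Let $\hat U$ be a mollification of $U_\delta$ with radius $\sigma<\frac12\min\{\delta,\operatorname{dist}(S,\partial Q)\}$, where also $(L+C)\sigma\le\eta/2$. The first three conclusions follow. If $z\in S$ and $v\in F(z)$, then $v\in F_\delta(z')$ whenever $|z'-z|\le\delta$. By Lemma 3,
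$$U_\delta(z'+h(v,1))-U_\delta(z')\le-wh$$
for $|z'-z|\le\sigma$ and small $h>0$. Averaging over $z'$ gives the last conclusion. ∎

These lemmas yield the quantitative form of the result.

**Theorem 1.** *Let $\ell$ be continuous on $\bar B_r$ and positive away from the origin. Consider the estimate, for all arcs $x:[a,b]\to B_r$,*
$$W_1(x(b))+\int_a^bW(x)\,dt\le W_2(x(a))+\int_a^b\ell(x)|d_x|\,dt. \tag{11}$$

*(a) If a locally Lipschitz, regular $V$ satisfies (2), (4), and $|\xi_x|\le\ell(x)$ for all $\xi\in\partial V(x,t)$, then (11) holds.*

*(b) If (11) holds, then for each $\epsilon\in(0,1]$ there is a Lipschitz function $V$ on $B_r\times[0,\infty)$ that is $C^\infty$ on $\Omega=(B_r\setminus\{0\})\times(0,\infty)$ and satisfies there*
$$W_1\le V\le(1+\epsilon)W_2,\qquad|\nabla_xV|\le(1+\epsilon)\ell,\qquad\dot{\tilde V}\le-W.$$
*If $\ell(0)=0$, then $V$ is $C^1$ and these inequalities hold on all of $B_r\times(0,\infty)$.*

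*Proof:* Part (a) follows by integrating (5).

For (b), let $U$ be the function in Lemma 3 for $X=B_r$, $I=[0,\infty)$, $G=F$, $g=W_2$, and $w=W$. By (11), $W_1\le U\le W_2$. Since $W_1$ is positive definite, there is a continuous nondecreasing $\mu$ with $M\ell+W\le\mu\circ W_1$ and $\mu(0)=M\ell(0)$. Set $m=\mu\circ W_2$, so that $m\ge M\ell+W$.

Suppose $\gamma$ ends at $(x,t+h)$ and has cost at most $U(x,t+h)+h^2$. For $\tau\ge t$ in its domain,
$$W_1(\gamma(\tau))\le A(\gamma|_{[a,\tau]})\le W_2(x)+h^2+h\max W.$$
Thus (8), with $C_g=0$, gives $U(x,t+h)\ge U(x,t)-m(x)h-o(h)$. Since $U(x,\cdot)$ is Lipschitz on $(0,\infty)$, this inequality and (7) show that its Lipschitz constant is at most $m(x)$.

Define $\eta(x,t)=\frac{\epsilon}{20}e^{-t}\min\{W_1(x),\ell(x)\}$. Every point of $\Omega$ is interior to a cylinder $Q\subset\Omega$ on which the oscillations of $\ell$, $W$, and $m$ are at most $\frac12\min_Q\eta$. By Lemma 3 and the preceding bound, Lemma 4 applies on $Q$ with $L=\max_Q\ell$, $w=\min_QW$, and $C=\max_Qm$.

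Take a locally finite smooth partition of unity $\{\psi_i\}_{i\ge1}$ on $\Omega$, each with compact support interior to such a cylinder. Choose $\hat U_i$ from Lemma 4 so that, on the support of $\psi_i$,
$$|\hat U_i-U|\big(1+(1+M)|\nabla\psi_i|\big)\le2^{-i-1}\eta.$$
Set $\hat U=\sum_i\psi_i\hat U_i$. Since
$$\nabla\hat U=\sum_i\psi_i\nabla\hat U_i+\sum_i(\hat U_i-U)\nabla\psi_i,$$
it follows that, on $\Omega$ and for all $v\in F$,
$$|\hat U-U|\le\eta,\quad|\nabla_x\hat U|\le\ell+\eta,\quad|\partial_t\hat U|\le m+\eta,\quad\nabla\hat U^T(v,1)\le-W+\eta.$$

To remove the last error, put $V=\kappa(t)\hat U$ with $\kappa(t)=1+\frac\epsilon4(1+e^{-t})$. The bounds on $V$ and $\nabla_xV$ follow from
$$(1+\tfrac\epsilon4)(1-\tfrac\epsilon{20})\ge1,\qquad(1+\tfrac\epsilon2)(1+\tfrac\epsilon{20})\le1+\epsilon.$$
Moreover,
$$\nabla V^T(v,1)\le-\kappa W+\kappa\eta+\dot\kappa\hat U\le-W+\big(\tfrac3{40}-\tfrac{19}{80}\big)\epsilon e^{-t}W_1\le-W.$$

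Setting $V(0,t)=0$ extends $V$ continuously. Its gradient is bounded on $\Omega$, so $V$ is Lipschitz and extends to $t=0$. If $\ell(0)=0$, then $m(0)=0$, and $\nabla V\to0$ as $x\to0$, uniformly in $t$. Hence $V$ is $C^1$ with $\nabla V(0,t)=0$, and the inequalities hold at $x=0$ as well. ∎

The next theorem replaces (11) by qualitative properties of the disturbed system.

**Theorem 2.** *Let $Z$ be closed, with $0\in Z$. The following are equivalent.*

*(i) There is a certificate for $Z$.*

*(ii) There is a $C^\infty$ certificate for $Z$.*

*(iii) The origin is integrally stable, and there is $\delta_0>0$ with the following property: for every $\epsilon>0$ there is $T<\infty$ such that every arc with $N(x)\le\delta_0$ spends total time at most $T$ in $\{\operatorname{dist}(\cdot,Z)\ge\epsilon\}$.*

*They imply the following statement, and are equivalent to it when (1) is time-invariant.*

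*(iv) The origin is integrally stable, and there is $\delta_0>0$ such that $\operatorname{dist}(x(t),Z)\to0$ for every arc on an interval $[a,\infty)$ with $N(x)\le\delta_0$.*

*Proof:* Clearly (ii) implies (i).

*(i) ⇒ (iii).* By Theorem 1(a), (11) holds with a constant $\ell\equiv L$. Given $\epsilon<r$, choose $\delta\in(0,\epsilon)$ with
$$\max_{|x|\le\delta}W_2+L\delta<\min_{|x|=\epsilon}W_1.$$
By (11), an arc with $N(x)\le\delta$ has no first time at which $|x|=\epsilon$. This proves integral stability. Let $\delta_0$ be the value of $\delta$ for $\epsilon=r/2$. Arcs with $N(x)\le\delta_0$ stay in $B_{r/2}$ and satisfy $\int W\le\max W_2+L\delta_0$. Since $W$ is bounded away from zero on each compact set $\{|x|\le r/2,\ \operatorname{dist}(x,Z)\ge\epsilon\}$, (iii) follows.

*(iii) ⇒ (ii).* Fix $r\le\delta_0/2$ with $\bar B_r\subset\mathcal D$. For $j\ge1$, let $\delta_j\le1$ and $T_j$ correspond to $\epsilon=1/j$ in Definition 2 and (iii). Define
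$$h_j(s)=\min\{1,\max\{0,s-1/j\}\}.$$
An arc $x:[a,b]\to B_r$ can be cut into at most $1+2N(x)/\delta_0$ pieces, each with $\int|d_x|\le\delta_0/2$ and hence with $N\le\delta_0$. Therefore,
$$\int_a^b h_j(\operatorname{dist}(x,Z))\,dt\le T_j\big(1+2N(x)/\delta_0\big).$$
If $N(x)\le\delta_j$, the integral vanishes because $0\in Z$. In all cases it is therefore at most $C_jN(x)$, where $C_j=T_j(1/\delta_j+2/\delta_0)$. Integral stability also gives $\delta_jh_j(|x(b)|)\le N(x)$. Consequently, (11) holds with $\ell\equiv2$, $W_2(x)=2|x|$, and
$$W_1(x)=\sum_{j\ge1}2^{-j}\delta_jh_j(|x|),\qquad W(x)=\sum_{j\ge1}\frac{2^{-j}}{1+C_j}h_j(\operatorname{dist}(x,Z)).$$

Let $V$ be given by Theorem 1(b) with $\epsilon=1$. It remains to flatten $V$ at the origin, which is done by a standard device (cf. [13]). Choose smooth convex functions $\theta_j$ that vanish on $(-\infty,1/j]$ and satisfy $0<\theta_j'\le1$ elsewhere. Each $\theta_j\circ V$ vanishes near $x=0$ and is therefore smooth.

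Choose $c_j\in(0,2^{-j}]$ so that the derivatives of $c_j\theta_j\circ V$ up to order $j$ are bounded by $2^{-j}$ on the $j$th set of a compact exhaustion of $B_r\times(0,\infty)$. Then $\Theta=\sum_jc_j\theta_j$ is convex and $C^1$, with $0<\Theta'\le1$ on $(0,\infty)$, and $\Theta\circ V$ is $C^\infty$. It is a certificate, with bounds $\Theta(W_1)$ and $\Theta(2W_2)$ and dissipation rate $\Theta'(W_1)W$.

*(iii) ⇒ (iv).* Reduce $\delta_0$ so that the arcs in question stay in a closed ball in $\mathcal D$. Since $|\dot x|\le M+|d_x|$ and $d_x\in L^1$, they are uniformly continuous. If $\operatorname{dist}(x(t_k),Z)\ge2\epsilon$ along a sequence $t_k\to\infty$, the arc spends infinite time at distance at least $\epsilon$ from $Z$, contrary to (iii).

*(iv) ⇒ (iii) for time-invariant systems.* Reduce $\delta_0$ so that arcs with $N\le\delta_0$ stay in some $\bar B_r\subset\mathcal D$. Suppose (iii) fails for $\delta_0/2$. Then, for some $\epsilon>0$ and every $k$, an arc with $N\le\delta_0/2$ visits the compact set
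$$E=\{x\in\bar B_r\mid\operatorname{dist}(x,Z)\ge\epsilon\}$$
at $k$ times that are at least one unit apart.

Given $\sigma>0$, cover $E$ by $P$ sets of diameter at most $\sigma$. One set receives at least $k/P$ of these visits, which delimit at least $k/P-1$ nonoverlapping subarcs. For large $k$, one of them has $\int|d_x|\le\sigma$. Call it $\beta_\sigma$. It has duration at least one, starts at a point $p_\sigma\in E$, and ends within $\sigma$ of $p_\sigma$. Moreover, $p_\sigma$ is reached by an arc with $N\le\delta_0/2$.

By compactness, there is a sequence $\sigma_i\downarrow0$ with
$$\sum_i\big[(2+M)\sigma_i+|p_{\sigma_{i+1}}-p_{\sigma_i}|\big]\le\delta_0/2.$$
Follow the arc that reaches $p_{\sigma_1}$. Then, for $i=1,2,\dots$, follow a time translate of $\beta_{\sigma_i}$ and move along a segment to $p_{\sigma_{i+1}}$ in time $\sigma_i$. The $i$th stage adds at most the $i$th term of the sum to $N$. The resulting arc has $N\le\delta_0$ and visits $E$ at arbitrarily large times, contradicting (iv). ∎

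**Remark 1.** The smooth certificate may have to depend on time even when (1) does not. For $\dot x_1=x_2$, $\dot x_2=-\operatorname{sgn}x_1$, the function $H=|x_1|+x_2^2/2$ is a certificate for $Z=\mathbb R^2$. The positive level sets of $H$ are periodic orbits, so a time-invariant certificate must have the form $\varphi(H)$. Smoothness across $x_1=0$ would force $\varphi'=0$.

**Remark 2.** Without time invariance, (iv) does not imply (iii). An example is $\dot x=-x/(1+t)$ with $Z=\{0\}$.

The final theorem shows that the gap between (3) and (4) can persist when the candidate is changed. Part (c) covers the differentiable candidates used in [1].

**Theorem 3.**

*(a) There is a time-invariant piecewise affine system in $\mathbb R^4$ with a convex, positive definite $V(x)$ satisfying $\dot{\bar V}\le-|x_1|$ near the origin, for which the origin is not integrally stable. Hence it has no certificate for any $Z$.*

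*(b) There is a time-invariant system in $\mathbb R^4$ with a convex, positive definite $V(x)$ satisfying $\dot{\bar V}\le-|x_4|$ near the origin, for which no locally Lipschitz, regular function of $(x,t)$ satisfies (2) and (4) with $W=k|x_4|$ for any $k>0$. Here no bound uniform in time is imposed on the gradient.*

*(c) There is a time-invariant scalar system for which $V=x^2$ satisfies (3) with $W=0$, but the origin is not integrally stable.*

*Proof:* (a) Let $\chi=1$ if $|x_1|>|x_2|$ and $\chi=0$ otherwise, and consider
$$\dot x_1=x_3-\operatorname{sgn}x_1,\quad\dot x_2=x_3\operatorname{sgn}x_1,\quad\dot x_3=-x_2\operatorname{sgn}x_1,\quad\dot x_4=x_3\chi. \tag{12}$$
Every $v\in F(x)$ has the form
$$v=(x_3-u,\ ux_3,\ -ux_2,\ \lambda x_3),\qquad u\in[-1,1],\ \lambda\in[0,1].$$
Here $u=\operatorname{sgn}x_1$ if $x_1\ne0$, and $\lambda=0$ if $x_1=0\ne x_2$. All pairs $(u,\lambda)$ occur when $x_1=x_2=0$. On $B_{1/4}$, take
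$$V=|x_1|+\max\{-x_2,0\}+\tfrac12(x_2^2+x_3^2+x_4^2).$$
Note that $x_2v_2+x_3v_3=0$. If $x_1\ne0$, every $\xi\in\partial V(x)$ gives
$$\xi^Tv\le-1+2|x_3|+|x_3x_4|\le-\tfrac7{16}\le-|x_1|.$$
If $x_1=0$, a velocity contributes to $\dot{\bar V}$ only if $v_1=0$. Then $u=x_3$ and $v_2=x_3^2\ge0$. If $x_2\ne0$, then $\lambda=0$. If $x_2=0$, the velocity must also satisfy $v_2=0$, so $x_3=0$. In both cases $v_4=0$ and $\xi^Tv\le0$. Thus $\dot{\bar V}\le-|x_1|$.

For small $c>0$, consider the arc $x(t)=(0,0,c,ct)$ on $[0,1/(8c)]$. The choice $u=c$, $\lambda=1$ shows that $|d_x|\le c^2$. Hence $N(x)\le9c/8$, although the arc reaches $x_4=1/8$. Integral stability fails, and Theorem 2 excludes a certificate.

(b) Replace the last equation of (12) by $\dot x_4=-x_4+\frac12|x_3|^{1/2}\chi$, and replace $x_4^2/2$ in $V$ by $|x_4|$. On $B_{1/4}$, if $x_1\ne0$,
$$\xi^Tv\le-1+2|x_3|+\tfrac12|x_3|^{1/2}-|x_4|\le-|x_4|.$$
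If $x_1=0$, the preceding argument gives $v_4=-x_4$ for every contributing velocity. Thus $\dot{\bar V}\le-|x_4|$.

The arc $x(t)=\big(0,0,c,\frac12\sqrt c\,(1-e^{1-t})\big)$ on $[1,2]$ has $|d_x|\le c^2$ and $\int_1^2|x_4|\,dt=\sqrt c/(2e)$. Suppose a function as in the statement exists, and let $L$ be a Lipschitz constant for it near $\{0\}\times[1,2]$. For small $c$, integrating (5) and using (2) gives
$$k\sqrt c/(2e)\le Lc+Lc^2,$$
which fails as $c\downarrow0$.

(c) Enumerate the rationals as $q_0=0,q_1,\dots$, and let $f(x)=\inf_{j\ge0}2^j|x-q_j|$. Then $F(x)\subset[0,2^j|x-q_j|]$ for every $j$. By Gronwall's inequality in both time directions, a solution that meets a rational is constant. Hence all solutions are constant, and (3) holds with $V=x^2$ and $W=0$.

The Borel–Cantelli lemma gives $f>0$ a.e., and $f(x)\in F(x)$ at every Lebesgue point of $f$. For $c>0$, the inverse of the bi-Lipschitz map $x\mapsto\int_0^x(f(y)+c)^{-1}dy$ on $[0,1]$ is an arc from $0$ to $1$ with $|d_x|\le c$ a.e. By dominated convergence,
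$$N(x)\le\int_0^1\frac{c}{f(y)+c}\,dy\to0\quad\text{as }c\downarrow0.$$
Thus the origin is not integrally stable. ∎

## IV. Conclusion

The two nonsmooth LaSalle–Yoshizawa corollaries of [1] certify different properties. With a bounded state gradient, the Shevitz–Paden inequality can be met locally exactly when stability and a uniform bound on the time spent away from the target set survive disturbances with small integral. For time-invariant systems, convergence alone can replace the time bound. In either case, a smooth time-varying function suffices. Decrease along all solutions, even when verified by the Bacciotti–Ceragioli derivative of a convex function, does not provide this robustness.

## References

[1] N. Fischer, R. Kamalapurkar, and W. E. Dixon, "A corollary for nonsmooth systems," arXiv:1205.6765, 2012.

[2] D. Shevitz and B. Paden, "Lyapunov stability theory of nonsmooth systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

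[3] A. Bacciotti and F. Ceragioli, "Stability and stabilization of discontinuous systems and nonsmooth Lyapunov functions," *ESAIM Control Optim. Calc. Var.*, vol. 4, pp. 361–376, 1999.

[4] R. Kamalapurkar, W. E. Dixon, and A. R. Teel, "On reduction of differential inclusions and Lyapunov stability," arXiv:1703.07071.

[5] R. Kamalapurkar, J. A. Rosenfeld, A. Parikh, A. R. Teel, and W. E. Dixon, "Invariance-like results for nonautonomous switched systems," arXiv:1609.05880.

[6] I. Vrkoč, "Integral stability" (in Russian), *Czechoslovak Math. J.*, vol. 9, pp. 71–129, 1959.

[7] S.-N. Chow and J. A. Yorke, "Lyapunov theory and perturbation of stable and asymptotically stable systems," *J. Differential Equations*, vol. 15, 1974.

[8] A. Fathi and P. Pageault, "Aubry–Mather theory for homeomorphisms," *Ergodic Theory Dynam. Systems*, vol. 35, pp. 1187–1207, 2015.

[9] O. Bernardi and A. Florio, "Existence of Lipschitz continuous Lyapunov functions strict outside the strong chain recurrent set," arXiv:1708.08757.

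[10] L. Rosier and E. D. Sontag, "Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control," arXiv:math/9912007.

[11] A. Bacciotti and L. Rosier, "Liapunov and Lagrange stability: Inverse theorems for discontinuous systems," *Math. Control Signals Systems*, vol. 11, pp. 101–128, 1998.

[12] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, pp. 69–114, 1998.

[13] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions," *ESAIM Control Optim. Calc. Var.*, vol. 5, pp. 313–367, 2000.

[14] P. Bernard and S. Suhr, "Smoothing causal functions," arXiv:1711.03883.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

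[16] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[17] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.
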